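# EXACT-LIKELIHOOD SELECTION OF STATIONARY MARKOV RANDOM FIELDS: BIC AT ALMOST EVERY SCALE, AND A DOUBLING THRESHOLD FOR THE BAYESIAN PROCEDURE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The choice among finitely many models for a stationary, finite-state, finite-range Gibbs random field on $\mathbb Z^d$ is studied with the exact likelihood, conditional on the boundary of the window. An entropy inequality shows that at every parameter value, critical points included, the expected maximal log-likelihood ratio of a $K$-parameter identifiable family is at most $(2\log 2)dK$ in logarithmic average over window sizes. Hence Schwarz' BIC is consistent along window sizes of logarithmic density one. The Bayesian procedure behaves differently. For nested models of dimensions $k_0<k_1$ and regular priors, it is consistent for all such fields, in all lattice dimensions, if and only if $k_1\ge 2k_0$.

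2020 *Mathematics Subject Classification.* primary 62M40, 62F12; secondary 60G60, 62F15, 82B26.

*Key words and phrases.* Markov random fields, model selection, BIC, Bayes factor, entropy, phase transition.

## 1. INTRODUCTION

Gibbs random fields (GRFs) have been standard models for images and textures since Geman and Geman (1984) and Besag (1986). Before such a model can be used, its potential has to be chosen, usually from a single picture. Schwarz (1978) offers two ways of choosing: the Bayesian procedure, which takes the candidate of largest posterior probability, and its Laplace approximation, the BIC. For iid data from an exponential family the two agree asymptotically, and both are consistent.

Ji and Seymour (1991, 1996) asked whether this theory survives the long-range dependence created by phase transition. They replaced the likelihood by the pseudo-likelihood and proved consistency of the resulting criterion. Csiszár and Talata (2006) proved strong consistency of such a criterion with a growing list of candidates. The normalized pseudo-likelihood estimate is asymptotically normal in every phase [Comets and Janžura (1998)]. These results rest on the fact that the pseudo-likelihood score is a sum of conditionally centered local terms.

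The true score has no such structure, and less is known about the procedures that Schwarz actually proposed. Likelihood-based criteria for GRFs were derived by Seymour and Ji (1996). Maximum likelihood estimates (MLEs) are consistent regardless of phase transition [Gidas (1988), Comets (1992)]. To our knowledge, however, sharp rates and limit laws have required extra conditions on the dependence, or a solvable model [cf. Mase (1984), Pickard (1987), and the discussion in Dereudre and Lavancier (2017)]. At a critical point even the order of the Fisher information is usually unknown. In general, counting the values of the sufficient statistic bounds the maximal log-likelihood ratio $W_n$ on a cube of side $n$ by $O_P(\log n)$. This is the order of the BIC penalty, so it decides nothing.

Our first result removes the logarithm at almost every scale. For a finite-state, finite-range, identifiable family with $K$ parameters, at *every* parameter value and for *every* stationary GRF, the likelihood conditional on the boundary satisfies
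$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{EW_n}{n}\le(2\log2)\,dK. \tag{1.1}$$
In the regular case Wilks' theorem gives the value $K/2$. The bound (1.1) does not depend on the potential, the temperature or the phase. It follows that the MLE over a compact convex set has mean square error $O(n^{-d})$ in the same averaged sense, and that the BIC is consistent along window sizes of logarithmic density one. The BIC is consistent along all window sizes whenever the conditional entropy of the sufficient statistic has a growth exponent.

Our second result concerns the Bayesian procedure. For stationary fields and regular priors it is consistent, along all window sizes, if every other correct candidate has at least *twice* the dimension of the true model. The factor two cannot be lowered uniformly in $d$. Already on $\mathbb Z^3$ there is a stationary mixing GRF for which the posterior concentrates on a five-dimensional model although a four-dimensional submodel is true, while the BIC chooses correctly.

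Several ideas are borrowed. Comparing a conditioned law with a law rebuilt from its marginals goes back to Csiszár (1984). Entropy increments of sums were used by Kaimanovich and Vershik (1983). Finding good scales by pigeonholing an entropy appears in Benjamini, Duminil-Copin, Kozma and Yadin (2015) and in Tao (2016). Our counterexample uses a variant of an automaton of Toom (1980), whose cheap droplets were noticed, for one-sided noise, by Fernández and Toom (2003).

Section 2 sets up the selection problem. Section 3 proves the entropy inequality. Section 4 applies it to MLEs and the BIC. Section 5 treats the Bayesian procedure, and Section 6 lists what is left open.

## 2. GRFs AND RELATED MODEL SELECTION PROBLEMS

### 2.1. GRFs induced by potentials of finite range.

Let $X=(X_i,\ i\in\mathbb Z^d)$ take values in a finite set $S$. Distances in $\mathbb Z^d$ are taken in the maximum norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Fix a range $R$, put $\Delta=\{0,\dots,R\}^d$, and let $\phi_0:S^\Delta\to\mathbb R$ and $\phi:S^\Delta\to\mathbb R^K$ be known functions. For finite $\Lambda\subset\mathbb Z^d$ let
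$$T_\Lambda(x)=\sum_{i:\,(i+\Delta)\cap\Lambda\ne\emptyset}\phi(x_{i+\Delta}),$$
and define $T^0_\Lambda$ from $\phi_0$ in the same way. The finite-volume Gibbs measure with parameter $\theta\in\mathbb R^K$ is
$$p^\theta_\Lambda(x_\Lambda\mid x_{\Lambda^c})\ \propto\ \exp\{T^0_\Lambda(x)+\theta\cdot T_\Lambda(x)\}. \tag{2.1}$$
Let $\mathcal G(\theta)$ be the set of laws of $X$ having these conditional distributions [cf. Georgii (1988)]. All translation invariant pair-potentials of finite range are included. Every $P\in\mathcal G(\theta)$ has the following property.

(M) If $A$ and $B$ are finite sets at distance greater than $R$, then $X_A$ and $X_B$ are conditionally independent given $X_{(A\cup B)^c}$.

### 2.2. The likelihood and the two procedures.

Let $\Lambda_n=\{1,\dots,n\}^d$ and $V=n^d$. The field has law $P\in\mathcal G(\theta^\circ)$ and is observed on $\Lambda_n$ together with a collar of width $R$. The likelihood is $p^\theta_{\Lambda_n}(X_{\Lambda_n}\mid X_{\Lambda_n^c})$, which is exact for every member of $\mathcal G(\theta)$.

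Write $T_n=T_{\Lambda_n}(X)$ and $\mathcal F_n=\sigma(X_{\Lambda_n^c})$. The likelihood ratio of $\theta^\circ+h$ to $\theta^\circ$ is
$$L_n(h)=\exp\{h\cdot T_n-\psi_n(h)\},\qquad \psi_n(h)=\log E(e^{h\cdot T_n}\mid\mathcal F_n). \tag{2.2}$$
With $\psi^*(\tau)=\sup_h\{h\cdot\tau-\psi(h)\}$, put
$$W_n=\sup_h\log L_n(h)=\psi_n^*(T_n),\qquad W_n(\rho)=\sup_{|h|\le\rho}\log L_n(h).$$
For a general window we write $\psi_\Lambda$ and $W_\Lambda$.

The candidates are finitely many linear subspaces $\Theta_m\subset\mathbb R^K$, of dimensions $k_m$. Among those containing $\theta^\circ$ we assume there is a unique one of smallest dimension, the *true model* $m^\circ$. The BIC selects the model of largest index
$$Q_m(n)=\sup_{\theta\in\Theta_m}\log L_n(\theta-\theta^\circ)-\frac{k_m}2\log V.$$
Given prior weights $\alpha_m$ and prior densities $\mu_m$ on $\Theta_m$, the Bayesian procedure selects the model of largest $\alpha_mJ_m(n)$, where
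$$J_m(n)=\int_{\Theta_m}L_n(\theta-\theta^\circ)\,\mu_m(\theta)\,d\theta.$$
The normalization at $\theta^\circ$ affects neither choice. A procedure is *consistent* if it selects $m^\circ$ with probability tending to one. In Sections 4 and 5 we assume the following.

(A1) (Identifiability) For each $h\ne0$ there are configurations $x,x'$, differing only at the origin $o$, with $h\cdot T_{\{o\}}(x)\ne h\cdot T_{\{o\}}(x')$.

(A2) (Regular priors) Each $\alpha_m$ is positive, and each $\mu_m$ is bounded, continuous and positive.

The letters $c,C$ denote positive constants independent of $n$.

## 3. AN ENTROPY INEQUALITY FOR LIKELIHOOD RATIOS

In this section $S$ may be any standard Borel space, $\phi$ any bounded measurable function, and $P$ any law satisfying (M). The ratio $L_n$ is defined by (2.2). We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

**Lemma 3.1.** *Let $X'$ and $X''$ be conditionally independent given $G$. Let $T=f'(G,X')+f''(G,X'')$, with $f',f''$ bounded and $\mathbb R^K$-valued, and let $\psi(h)=\log Ee^{h\cdot T}$. Then for any random element $Y$,*
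$$E\,\psi^*\big(E(T\mid Y)\big)\le I\big((G,X');Y\big)+I\big((G,X'');Y\big).$$

*Proof.* Let $\pi$ be the law of $(G,X',X'')$. For each value $y$ of $Y$ define
$$\nu_y(dg,dx',dx'')=P(dg,dx'\mid y)\,P(dx''\mid g,y).$$
Under $\nu_y$ each of the pairs $(G,X')$ and $(G,X'')$ has its conditional law given $Y=y$. Therefore $\int T\,d\nu_y=E(T\mid Y=y)$.

The variational inequality $h\cdot\int T\,d\nu-\psi(h)\le \mathrm{KL}(\nu\|\pi)$ holds for every $h$. Hence
$$\psi^*\big(E(T\mid Y=y)\big)\le \mathrm{KL}(\nu_y\|\pi).$$
By conditional independence $\pi=P(dg,dx')P(dx''\mid g)$. The chain rule for relative entropy then gives
$$E\,\mathrm{KL}(\nu_Y\|\pi)=I((G,X');Y)+I(X'';Y\mid G).$$
The last term is at most $I((G,X'');Y)$. □

Let $Z$ be a bounded random vector in $\mathbb R^K$, independent of $X$, and define
$$H(\Lambda)=I(X_\Lambda;\,T_\Lambda+Z\mid X_{\Lambda^c}),\qquad H(\emptyset)=0.$$
If $\phi$ takes finitely many values and $Z=0$, then $H(\Lambda)$ is the Shannon entropy of $T_\Lambda$ given $X_{\Lambda^c}$.

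**Lemma 3.2.** *The function $H$ is increasing in $\Lambda$. If $H(\Lambda)<\infty$, and $A,B\subset\Lambda$ are at distance greater than $R$, then*
$$E\,\psi_\Lambda^*\big(E(T_\Lambda\mid T_\Lambda+Z,\,X_{\Lambda^c})\big)\le 2H(\Lambda)-H(A)-H(B). \tag{3.1}$$
*When $Z=0$ the left side is $EW_\Lambda$.*

*Proof.* Put $Y=T_\Lambda+Z$. Since $T_\Lambda-T_B$ is a function of $X_{B^c}$, the chain rule gives
$$H(\Lambda)=I(X_{\Lambda\setminus B};Y\mid X_{\Lambda^c})+H(B). \tag{3.2}$$
This proves monotonicity.

Now condition on $X_{\Lambda^c}$ and apply Lemma 3.1 with $X'=X_A$, $X''=X_B$ and $G=X_{\Lambda\setminus(A\cup B)}$. Conditional independence is (M). The decomposition of $T_\Lambda$ holds because no translate of $\Delta$ meets both $A$ and $B$. After averaging over $X_{\Lambda^c}$, the two informations equal $H(\Lambda)-H(B)$ and $H(\Lambda)-H(A)$ by (3.2). □

So a large likelihood ratio at one scale forces a large gain of entropy at that scale. The total entropy available is only logarithmic in the volume.

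Write $H_n=H(\Lambda_n)$ and $n'=\max\{0,\lfloor(n-R)/2\rfloor\}$.

**Theorem 3.1.** *Let $P$ be stationary and satisfy* (M).

(a) *If $\phi$ takes finitely many values and $Z=0$, then $EW_n\le2(H_n-H_{n'})$, and for every $N$*
$$\sum_{n=1}^N\frac{EW_n}{n+R+1}\le(2\log2)\,H_N .$$

(b) *For every bounded $\phi$ and every $\rho<\infty$,*
$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac{EW_n(\rho)}n\le(2\log2)\,dK .$$

*Proof.* In (3.1) let $A$ and $B$ be cubes of side $n'$ in opposite corners of $\Lambda_n$. By stationarity the right side equals $2(H_n-H_{n'})$.

Expand $H_n-H_{n'}$ into the nonnegative increments $H_j-H_{j-1}$, $n'<j\le n$. A given $j$ occurs exactly when $j\le n<2j+R$, and
$$\sum_{n=j}^{2j+R-1}\frac1{n+R+1}=\sum_{i=j+R+1}^{2(j+R)}\frac1i\le\log2 .$$
Therefore
$$\sum_{n=1}^N\frac{H_n-H_{n'}}{n+R+1}\le(\log2)\,H_N, \tag{3.3}$$
which proves (a).

For (b) take $Z$ uniform on $[-\delta,\delta]^K$, and let $b$ bound the coordinates of $\phi$. The information $H_N$ is the conditional differential entropy of $T_N+Z$ minus the differential entropy of $Z$. Hence
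$$H_N\le K\log\{1+b(N+R)^d/\delta\}=dK\log N+O(1).$$
Both $T_n$ and its conditional expectation in (3.1) lie within $\delta\sqrt K$ of $T_n+Z$. Thus
$$EW_n(\rho)\le2(H_n-H_{n'})+2\rho\delta\sqrt K.$$
Apply (3.3), let $N\to\infty$, and then let $\delta\to0$. □

*Remark.* Stationarity can be replaced by a random choice of window. Put $\Lambda^{(0)}=\Lambda_n$. Given $\Lambda^{(j)}$, let $\Lambda^{(j+1)}$ be one of its two corner cubes $A,B$, chosen by an independent fair coin. In the setting of (a), inequality (3.1) gives $EW_{\Lambda^{(j)}}\le2E[H(\Lambda^{(j)})-H(\Lambda^{(j+1)})]$. Hence for every $P$ satisfying (M),
$$\sum_{j\ge0}EW_{\Lambda^{(j)}}\le2H_n. \tag{3.4}$$

## 4. SOME ASYMPTOTICS OF MLEs AND THE CONSISTENCY OF BIC

We return to the setting of Section 2 and take $Z=0$. The statistic $T_n$ is determined by the counts of finitely many patterns. So for $n\ge2$ it takes at most $n^C$ values, and $H_n\le C\log n$.

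The next two lemmas are standard. They hold for every $P\in\mathcal G(\theta^\circ)$, and uniformly over translates of the window.

**Lemma 4.1.** *For each $\rho$ there is $c>0$ such that all eigenvalues of $\nabla^2\psi_n(h)$ are at least $cV$, for all $|h|\le\rho$, all $n>3R$ and all boundary conditions.*

*Proof.* The cube $\Lambda_n$ contains $\lfloor n/(3R+1)\rfloor^d$ cubes $D_l$ of side $2R+1$ at mutual distances greater than $R$. Given all sites outside these cubes, the $T_{D_l}$ are independent, and $T_n-\sum_lT_{D_l}$ is constant.

The two configurations in (A1) can be placed in $D_l$, centered at its middle site, under any boundary condition. Hence the conditional covariance of $T_{D_l}$ under $\theta^\circ+h$ is nonsingular. By compactness it is bounded below, uniformly in $|h|\le\rho$ and in the finitely many boundary conditions. Since $\nabla^2\psi_n(h)$ is the covariance of $T_n$ under $p^{\theta^\circ+h}_{\Lambda_n}$, the law of total variance finishes the proof. □

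**Lemma 4.2.** *For each $\delta>0$ there is $c>0$ such that, for all large $n$,*
$$P\Big(\sup_{|h|\ge\delta}\log L_n(h)>-cV\Big)\le e^{-cV}.$$

*Proof.* Let $q$ be the conditional probability function of $T_n$ given $\mathcal F_n$. Since $e^{\psi_n(h)}\ge q(T_n)e^{h\cdot T_n}$, we have $W_n\le-\log q(T_n)$. Thus $P(W_n>t)\le n^Ce^{-t}$.

For $|h|=\delta$, Lemma 4.1 gives, with its constant $c_1$,
$$\log L_n(h)\le2\log L_n(h/2)-c_1\delta^2V/4\le2W_n-c_1\delta^2V/4.$$
If $W_n\le c_1\delta^2V/16$, the right side is at most $-c_1\delta^2V/8$. Concavity and $\log L_n(0)=0$ extend this bound to $|h|\ge\delta$. □

**Theorem 4.1.** *Assume* (A1), *and let $P\in\mathcal G(\theta^\circ)$ be stationary. Then* (1.1) *holds. If $\widehat\theta_n$ is the MLE over a fixed compact convex set containing $\theta^\circ$, then for $n>3R$*
$$cV|\widehat\theta_n-\theta^\circ|^2\le \mathrm{KL}\big(p^{\widehat\theta_n}_{\Lambda_n}\,\big\|\,p^{\theta^\circ}_{\Lambda_n}\big)\le W_n, \tag{4.1}$$
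*where both measures have the observed boundary condition. In particular,*
$$\sum_{n\le N}\frac1n\;n^dE|\widehat\theta_n-\theta^\circ|^2=O(\log N).$$

*Proof.* By Lemma 4.2, $W_n=W_n(1)$ outside an event of probability $e^{-cV}$. Moreover $W_n\le CV$ always, because every configuration has conditional probability at least $e^{-CV}$. So (1.1) follows from Theorem 3.1(b).

Put $h=\widehat\theta_n-\theta^\circ$. The relative entropy in (4.1) equals
$$h\cdot\nabla\psi_n(h)-\psi_n(h)=\int_0^1s\,h\cdot\nabla^2\psi_n(sh)h\,ds,$$
and Lemma 4.1 gives the lower bound. On $[0,1]$ the function $s\mapsto\log L_n(sh)$ is maximal at $s=1$. Hence $h\cdot\nabla\psi_n(h)\le h\cdot T_n$, which gives the upper bound. □

*Remark.* The middle term of (4.1) says more than the rate $V^{-1/2}$. If two laws have relative entropy at most $t$, every test between them has error probabilities summing to at least $e^{-t}/2$ (the Bretagnolle–Huber inequality). So at most scales the MLE lies among the parameters that no test can reliably separate from $\theta^\circ$. It thereby adapts to faster critical rates without their being known.

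A set $\mathcal N$ of integers has *logarithmic density* $\gamma$ if $(\log N)^{-1}\sum_{n\in\mathcal N,\,n\le N}n^{-1}\to\gamma$. Let $e_n$ be the probability that the BIC does not select $m^\circ$, a tie counting as an error.

**Theorem 4.2.** *Assume* (A1), *and let $P\in\mathcal G(\theta^\circ)$.*

(a) *If $P$ is stationary, then $\sum_{n\le N}e_n/n=O(\log\log N)$. Hence $e_n\to0$ along a set of logarithmic density one. Moreover, almost surely the set of $n$ at which the BIC errs has logarithmic density zero.*

(b) *If $P$ is stationary and $H_n/\log n$ converges, then $e_n\to0$.*

(c) *Let $j_n\to\infty$ with $2^{j_n}\le\sqrt n$, and let $j$ be uniform on $\{0,\dots,j_n-1\}$, independently of everything else. Then the BIC computed on the random window $\Lambda^{(j)}$ of* (3.4) *is consistent, whether or not $P$ is stationary.*

*Proof.* We have $Q_{m^\circ}(n)\ge-\frac12k_{m^\circ}\log V$. A candidate not containing $\theta^\circ$ is at positive distance from it, and is excluded by Lemma 4.2. Any other candidate $m\ne m^\circ$ has $k_m\ge k_{m^\circ}+1$, so $Q_m(n)\ge Q_{m^\circ}(n)$ forces $W_n\ge\frac12\log V$. Hence for large $n$
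$$e_n\le\frac{2EW_n}{d\log n}+e^{-cV}. \tag{4.2}$$

(a) Summation by parts in (1.1) gives
$$\sum_{2\le n\le N}\frac{EW_n}{n\log n}=O(\log\log N),\qquad\sum_{n\ge2}\frac{EW_n}{n\log^2n}<\infty.$$
The first bound gives the estimate for $e_n$. A nonnegative sequence with logarithmic mean zero tends to zero along a set of logarithmic density one. By the second bound, the sum of $1/(n\log n)$ over the erroneous $n$ is almost surely finite, and Kronecker's lemma gives the last assertion.

(b) Here $H_n-H_{n'}=o(\log n)$. Apply Theorem 3.1(a) and (4.2).

(c) Each possible window has side at least $\sqrt n-R-1$. By (4.2) and (3.4), the error probability is at most $CH_n/(j_n\log n)+o(1)\le C/j_n+o(1)$. □

*Remark.* Replace $\frac12\log V$ by any $a_n\to\infty$ with $a_n=o(V)$. Then $e_n\le EW_n/a_n+e^{-cV}$, so consistency along a set of logarithmic density one persists. The condition in (b) expresses the existence of a critical exponent for the fluctuations of $T_n$. Its value plays no role.

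The next example shows that stationarity and (M) alone cannot remove the exceptional scales, or improve the order $\log\log N$. Its state space is infinite, so it belongs to the setting of Section 3.

**Example 4.1.** Let $n_j=2^{4^j}$ and $\ell_j=\lfloor n_j/(j+1)^2\rfloor$ for $j\ge1$. For each level $j$, place cubes of side $\ell_j$ on an independent, uniformly shifted copy of $n_j\mathbb Z^d$. Almost surely each site lies in finitely many cubes. Assign it to the one of highest level.

A *cell* is a connected component of the set of sites assigned to one cube, or a single uncovered site. Give each cell an independent uniform point of the unit sphere in $\mathbb R^4$. Let $X_i$ consist of the point given to the cell of $i$, together with the arrangement of cubes seen from $i$. Let $\phi$ be the first of these components at the origin. This field is stationary and satisfies (M) with $R=1$. Take $\theta^\circ=0$, with candidates $\mathbb R^3\times\{0\}$ and $\mathbb R^4$.

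Let $n_j/2\le n\le n_j$. With probability $(n/n_j)^d-o(1)$, the window contains a cube of level $j$ and meets no other cube of level $j$ or higher. On this event
$$T_n-E(T_n\mid\mathcal F_n)=vU+T',\qquad v=\ell_j^d.$$
Here $U$ is uniform on the sphere, and $T'$ is the independent contribution of the smaller cells inside $\Lambda_n$. The squared sizes of those cells sum to at most $s^2=n_j^{5d/4}$. So, conditionally on $\mathcal F_n$, we have $E|T'|^2\le s^2$ and $0\le\log Ee^{h\cdot T'}\le s^2|h|^2/2$.

For a unit vector $u$ we have $Ee^{\lambda(u\cdot U-1)}\le C\lambda^{-3/2}$. Taking $h=U/s$ gives
$$W_n\ge\tfrac32\log(v/s)-O_P(1)=\big(\tfrac9{16}-o_P(1)\big)\log V.$$
Over the smaller model, the supremum of $\log L_n$ is at most the Cramér transform of the projection of $U$, evaluated at the projection of $U+T'/v$. This is $O_P(1)$, because the transform is continuous on the open unit ball of $\mathbb R^3$ and $T'/v\to0$ in probability.

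Since $9/16>1/2$, we obtain $e_n\ge(n/n_j)^d-o(1)$. Thus $e_{n_j}\to1$, and $\sum_{n\le N}e_n/n\ge c\log\log N$ for large $N$.

## 5. THE BAYESIAN PROCEDURE

The main result of this section is the following.

**Theorem 5.1.** *Assume* (A1) *and* (A2).

(a) *Let $P\in\mathcal G(\theta^\circ)$ be stationary. If $k_m\ge2k_{m^\circ}$ for every $m\ne m^\circ$ with $\theta^\circ\in\Theta_m$, then the posterior probability of $m^\circ$ tends to one in probability. If these inequalities are strict, stationarity is not needed.*

(b) *Let $d\ge3$ and $k_0<k_1<2(1-1/d)k_0$. There are a family* (2.1) *satisfying* (A1), *two candidates $\Theta_0\subset\Theta_1$ of dimensions $k_0$ and $k_1$, and a stationary mixing $P\in\mathcal G(0)$, such that for all priors satisfying* (A2) *the posterior probability of the true model $\Theta_0$ tends to zero in probability. In this example the BIC is consistent.*

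*Consequently, the Bayesian choice between nested models of dimensions $k_0<k_1$ is consistent for all $d$, all such families and all stationary GRFs if and only if $k_1\ge2k_0$.*

The threshold has a simple source. The likelihood has width at most of order $V^{-1/2}$ in each direction, and near a phase transition its width can be almost as small as $V^{-1}$. The smaller model may contain only narrow directions, while the larger one contains a cone of wide ones.

### 5.1. Sufficiency of doubling.

**Lemma 5.1.** *If $\theta^\circ\in\Theta_m$, then $J_m(n)=O_P(V^{-k_m/2})$ for every $P\in\mathcal G(\theta^\circ)$.*

*Proof.* We use the classical testing argument for posteriors. By Lemma 4.2, only $|h|\le1$ matters. Take the cubes $D_l$ of Lemma 4.1, let $\mathcal C$ be generated by the sites outside them, and put
$$\Xi=\sum_l\{T_{D_l}-E(T_{D_l}\mid\mathcal C)\},\qquad\mathcal E=\{|\Xi|\le a\sqrt V\}.$$
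Since $E|\Xi|^2\le CV$, we have $P(\mathcal E^c)\le C/a^2$.

Under $\theta^\circ+h$, given $\mathcal C$, the summands are independent and bounded. Integrating the covariance bound for $T_{D_l}$ from $0$ to $h$ shows that the mean of $h\cdot\Xi$ is at least $cV|h|^2$. Hoeffding's inequality then gives
$$E\{1_{\mathcal E}L_n(h)\}=E\,p^{\theta^\circ+h}_{\Lambda_n}(\mathcal E\mid X_{\Lambda_n^c})\le e^{-cV|h|^2}\qquad\text{for } Ca/\sqrt V\le|h|\le1.$$
For smaller $h$ the left side is at most one. Its integral over $\{h\in\Theta_m:|h|\le1\}$ is therefore at most $C_aV^{-k_m/2}$. Apply Markov's inequality, and take $a$ large. □

*Proof of Theorem 5.1(a).* Write $k=k_{m^\circ}$. Since $|\log L_n(h)|\le CV|h|$, we always have $J_{m^\circ}(n)\ge cV^{-k}$. By Lemmas 4.2 and 5.1, $J_m(n)/J_{m^\circ}(n)\to0$ in probability if $\theta^\circ\notin\Theta_m$ or $k_m>2k$.

Suppose now that $k_m=2k>0$ and $P$ is stationary. By the ergodic theorem, $T_n/V\to\tau$ almost surely and in $L^1$. The limit is tail measurable, hence $\mathcal F_n$-measurable. Put $\eta_n=|T_n/V-\tau|$. For fixed $a$ and all $|h|\le a/V$,
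$$\log L_n(h)\ge-a\eta_n-ae^{Ca}E(\eta_n\mid\mathcal F_n),$$
and the right side tends to zero in probability. So $V^kJ_{m^\circ}(n)\ge ca^k$ with probability tending to one, where $c$ does not depend on $a$. Since $a$ is arbitrary, Lemma 5.1 finishes the proof. □

### 5.2. A field with cheap droplets.

Let $d\ge3$. Write sites as $z=(x,y,t)\in\mathbb Z\times\mathbb Z^{d-2}\times\mathbb Z$, and call $t$ the time. With $\mathcal A=\{-2,-1,1,2\}$, define for binary configurations $\xi$
$$\Phi\xi(z)=\max_{b\in\mathcal A^{d-2}}\ \min_{a\in\mathcal A}\ \xi(x+a,y+b,t-1).$$
Independently at each site, put a mark $0$ with probability $\epsilon$, a mark $1$ with probability $\epsilon$, and no mark otherwise. Let $\xi^0\equiv0$. Let $\xi^{s+1}(z)$ be the mark at $z$ if there is one, and $\Phi\xi^s(z)$ if not.

The $\xi^s$ increase to a field $\xi$ satisfying the same recursion. It is a factor of an iid field, hence stationary and mixing. Given earlier times, its values at time $t$ are independent, and each agrees with $\Phi\xi$ with probability $1-\epsilon$. The space-time law of such an automaton is a GRF, with $\phi_0$ the logarithm of the one-site transition probability [Lebowitz, Maes and Speer (1990)]. We let $\phi$ be the value at the origin, so that the parameter is an external field and $\theta^\circ=0$.

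The recursion describes a game. A token starts at $z$, and stops as soon as it is on a marked site. In each round Max chooses $b$, then Min chooses $a$, and the token moves by $(a,b,-1)$. We have $\xi^s(z)=1$ exactly when Max can force a stop on a mark $1$ in fewer than $s$ moves. If $\xi(z)=1$, Max can keep the token on the ones of $\xi$. If $\xi(z)=0$, Min can keep it on the zeros.

A *restriction* confines one player to two moves $\{u,2u\}$, where $u\in\{\pm1\}$ for Min and $u\in\{\pm1\}^{d-2}$ for Max. Call $z$ *safe* if, for every restriction, the restricted player can keep the token off all marked sites forever, starting from $z$ and moving first in each round. Safe sites have $\xi=0$. A *path* is a sequence of sites joined by moves of the token, marks being disregarded.

**Lemma 5.2.** *If $\epsilon$ is small enough, then for every $z$ and $r\ge1$, the probability that some path of $r$ sites starting at $z$ contains no safe site is at most $2^{-r}$.*

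*Proof.* The first step is the contour argument of Toom (1980), in the form called a Toom cycle by Swart, Szabó and Toninelli (2022).

Suppose $z=(x,y,t)$ is unsafe for some restriction. Call a site *lost* if from it the opponent can force a visit to a marked site within a bounded number of rounds. The least such number is its *rank*. As there are finitely many moves, $z$ is lost. An unmarked lost site $w$ has lost successors $w^-$ and $w^+$ of smaller rank, reached after the restricted moves $u$ and $2u$ respectively. Put $f=2ux+3t$ if Min is restricted, and $f=2u_1y_1+3t$ if Max is. Then $f(w^\pm)=f(w)\pm1$.

We build a walk from $z$ to $z$ whose steps are moves or reversed moves. Its *bottoms* and *tops* are the interior local minima and maxima of time. Begin with the one-point walk, regarded as a bottom. At each stage do the following.

1. Replace every unmarked bottom $w$ by $w,w^-,w,w^+,w$.
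2. While two bottoms occupy the same site, erase the loop between them.

Both operations preserve the following property: every step changes $f$ by $\pm1$, and every step not adjacent to a top lowers $f$. Ranks decrease, so the process ends. At the end the bottoms are distinct marked sites, say $j\ge1$ of them. There are $j-1$ tops, and the total change of $f$ is zero. So the walk has at most $4(j-1)$ steps, and its times lie in $(t-2j,t]$.

Let $\mathcal E_j(z)$ be the event that some walk from $z$, of at most $4(j-1)$ steps and with times in $(t-2j,t]$, visits $j$ distinct marked sites. We have shown that $\mathcal E_j(z)$ occurs for some $j$ whenever $z$ is unsafe. Counting walks gives $P(\mathcal E_j(z))\le(C\epsilon)^j$, where $C$ depends only on $d$.

Now let $z_0,\dots,z_{r-1}$ be a path of unsafe sites. Then events $\mathcal E_{j_1}(z_0)$, $\mathcal E_{j_2}(z_{2j_1})$, $\mathcal E_{j_3}(z_{2j_1+2j_2}),\dots$ occur, until $j=j_1+j_2+\cdots$ reaches $r/2$. For fixed sites these events involve disjoint time intervals, so they are independent. There are at most $4^{2(d-1)j}$ choices of the sites and $2^j$ compositions of $j$. The probability in question is thus at most $\sum_{j\ge r/2}(C\epsilon)^j$, which is at most $2^{-r}$ for small $\epsilon$. □

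Fix such an $\epsilon$. The likelihood of the external field is then wide on one side of the true value and narrow on the other.

**Lemma 5.3.** *There are $c>0$ and deterministic sequences $s=n^{d/2+o(1)}$ and $\kappa=n^{1+o(1)}$ such that, with probability tending to one,*

(i) $L_n(h)\ge e^{-2}$ *for* $-1/s\le h\le0$;

(ii) $L_n(h)\le2e^{2s|h|}$ *for all* $h$;

(iii) $L_n(h)\le\exp(\kappa+sh-cVh)$ *for* $h\ge0$.

*Proof.* By stationarity we may center $\Lambda_n$ at the origin. In (2.2) we may replace $T_n$ by $T=\sum_{z\in\Lambda_n}\xi(z)$, since the difference is $\mathcal F_n$-measurable. Put $r=\lceil\log^2n\rceil$. Let $\mathcal S_n$ be the event that every path of $r$ sites starting in $\Lambda_n$ contains a safe site. By Lemma 5.2, $P(\mathcal S_n)\to1$.

*Step 1: concentration.* Suppose $\mathcal S_n$ holds, $z\in\Lambda_n$ and $\xi(z)=1$. Max keeps the token on the ones of $\xi$, which are unsafe. So it stops on a mark $1$ in fewer than $r$ moves. Hence $T^r=\sum_{z\in\Lambda_n}\xi^r(z)$ equals $T$ on $\mathcal S_n$, and $T^r\le T$ always.

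The variable $T^r$ depends on at most $(n+4r)^d$ independent marks, each of which changes it by at most $(4r+1)^d$. Put $\nu=ET^r$ and $\sigma=Cr^d\sqrt V$. The bounded differences inequality gives $Ee^{h(T^r-\nu)}\le e^{h^2\sigma^2}$ for all $h$.

Let $s=\sigma\log n$. Then $P(|T-\nu|>s)\to0$ and $Ee^{-(T-\nu)/\sigma}\le e$. By Markov's inequality, with probability tending to one,
$$|T-\nu|\le s,\qquad P(|T-\nu|\le s\mid\mathcal F_n)\ge\tfrac12,\qquad E(e^{-(T-\nu)/\sigma}\mid\mathcal F_n)\le n. \tag{5.1}$$
The first two bounds give (ii). For $-1/s\le h\le0$, Jensen's inequality and the third bound give $E(e^{h(T-\nu)}\mid\mathcal F_n)\le n^{|h|\sigma}\le e$. Together with the first bound this gives (i).

*Step 2: a thin seed produces a large droplet.* Let $\ell=\lfloor n/40\rfloor$, and put
$$\Gamma=\{(x,y,0):|x|\le5\ell,\ \|y\|\le2r\},\qquad D=\{(x,y,t):|x|\le\ell,\ \|y\|\le\ell,\ \ell\le t\le2\ell\}.$$
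Let $\xi'\ge\xi$ be the field obtained by giving every site of $\Gamma$ the mark $1$. Safety always refers to the original marks.

Assume $\mathcal S_n$, and start the token at a safe site of $D$. At each safe site, Max chooses $u$ with $u_iy_i\le0$ for all $i$, and follows the strategy for the restriction $\{u,2u\}$ until the next safe site. That site comes within $r$ moves, and no original mark is met.

During each such stretch, every $y_i$ moves towards zero at speed at least one, and overshoots by at most $2r$. So after $j$ moves in all, $\|y\|\le\max(\ell-j,2r)$. At time $0$ we therefore have $\|y\|\le2r$ and $|x|\le5\ell$, and the token is on $\Gamma$. Thus $\xi'=1$ and $\xi=0$ at every safe site of $D$.

A site is safe with probability at least $1/2$, by Lemma 5.2. By the ergodic theorem there is $c>0$ such that $T(\xi')\ge T(\xi)+2cV$ with probability tending to one.

*Step 3: the droplet does not reach the boundary.* The fields $\xi$ and $\xi'$ can differ only where $t\ge0$, $|x|\le5\ell+2t$ and $\|y\|\le2r+2t$. For large $n$, the part of this region with $t\le6\ell$ lies in $\Lambda_n$.

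Assume $\mathcal S_n$, and take $z$ in this region with $t=6\ell$ and $\xi(z)=0$. Min keeps the token on the zeros of $\xi$. Within $r<\ell$ moves it either stops on a mark $0$ or reaches a safe site. In the second case Min adopts the restriction with $ux\ge0$. The token then meets no original mark, and has $|x|>5\ell$ at time $0$, so it misses $\Gamma$. Hence $\xi'(z)=0$.

The two fields therefore agree at time $6\ell$, and by the recursion at all later times. So $\xi'=\xi$ outside $\Lambda_n$ on $\mathcal S_n$.

*Step 4: the conditional cost.* Let
$$\mathcal J=\{T\ge\nu+cV\},\qquad e^{-\kappa}=\epsilon^{|\Gamma|}/n,\qquad\mathcal B=\{P(\mathcal J\mid\mathcal F_n)<e^{-\kappa}\}.$$
Then $\kappa=n^{1+o(1)}$. The event $\mathcal B$ depends only on the configuration outside $\Lambda_n$, and $P(\xi\in\mathcal J\cap\mathcal B)\le e^{-\kappa}$.

The law of $\xi'$ is that of $\xi$ conditioned on an event of probability $\epsilon^{|\Gamma|}$. Hence $P(\xi'\in\mathcal J\cap\mathcal B)\le1/n$. By Steps 1–3, with probability tending to one, $\xi'\in\mathcal J$ and $\xi'=\xi$ outside $\Lambda_n$. It follows that $P(\xi\in\mathcal B)\to0$.

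Outside $\mathcal B$ we have $E(e^{h(T-\nu)}\mid\mathcal F_n)\ge e^{-\kappa+cVh}$ for $h\ge0$. With (5.1) this gives (iii). □

*Proof of Theorem 5.1(b).* Take $k_1$ independent copies of $\xi$, each with its own external field $h_i$. Condition (A1) holds, and the likelihood is the product of the $k_1$ separate likelihoods. Let $\Theta_1=\mathbb R^{k_1}$, and let $\Theta_0$ be any $k_0$-dimensional subspace of $\{h:\sum_ih_i=0\}$. We work on the event that the conclusions of Lemma 5.3 hold for every copy.

Integrating (i) over $[-1/s,0]^{k_1}$ gives $J_1(n)\ge cs^{-k_1}$.

Every $h\in\Theta_0$ has a coordinate $h_i\ge c|h|$. Use the better of (ii) and (iii) for that coordinate, and (ii) for the others. This gives
$$L_n(h)\le Ce^{Cs|h|}\min\{1,\ e^{\kappa-cV|h|}\},\qquad h\in\Theta_0.$$
Since $d\ge3$, we have $s\kappa/V\to0$. The substitution $h=\kappa g/V$ therefore gives $J_0(n)\le C(\kappa/V)^{k_0}$. Hence
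$$\frac{J_1(n)}{J_0(n)}\ge n^{(d-1)k_0-dk_1/2-o(1)}\longrightarrow\infty .$$

Finally, $W_n$ is a sum of $k_1$ one-parameter likelihood ratio statistics. By Chernoff's bound, applied to each tail, each of them exceeds $t$ with probability at most $2e^{-t}$. So $W_n=O_P(1)$, and the BIC is consistent.

For the last sentence of the theorem, note that $k_1<2k_0$ implies $k_1<2(1-1/d)k_0$ for large $d$. □

For $d=3$ one may take $(k_0,k_1)=(4,5)$.

### 5.3. The planar case with tiling.

Ji and Seymour (1991) handle the boundary by tiling the sample periodically. If the true likelihood is computed with that convention, the failure below the doubling threshold occurs already for pair-potentials on $\mathbb Z^2$.

**Theorem 5.2.** *Let $k_0<k_1<2k_0$, and let $X$ consist of $k_1$ independent plus phases of the Ising model on $\mathbb Z^2$, at a known, sufficiently low temperature. Let the parameters be the external fields, with $\Theta_0\subset\Theta_1$ as in the preceding proof, and use the likelihood on the $n\times n$ torus. Under* (A2), *the posterior probability of the true model $\Theta_0$ tends to zero in probability.*

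*Proof.* Let $M$ be the magnetization of one copy in $\Lambda_n$, and let $m^*$ be the spontaneous magnetization. Let $\widetilde E$ and $E^+$ denote zero-field expectations with periodic and plus boundary conditions. We use the following standard low-temperature facts [cf. Friedli and Velenik (2017)]:
$$M=m^*V+O_P(n),\qquad E^+M=m^*V+O(n),\qquad\operatorname{Var}^+M\le CV,\qquad\widetilde EM^2\ge cV^2.$$
The likelihood ratio is $\prod_ie^{h_iM_i}/\widetilde Ee^{h_iM}$.

For $h\ge0$, the FKG and GHS inequalities give
$$\log\widetilde Ee^{hM}\le\log E^+e^{hM}\le h(m^*V+Cn)+CVh^2.$$
So the likelihood ratio is at least $e^{-O_P(1)}$ on $[0,1/n]^{k_1}$, and $J_1(n)\ge V^{-k_1/2}e^{-O_P(1)}$.

By symmetry and the last of the four facts, $\widetilde Ee^{hM}\ge ce^{c|h|V}$ for all real $h$. On $\Theta_0$ we have $\sum_ih_iM_i=\sum_ih_i(M_i-m^*V)\le|h|\,O_P(n)$. Hence $J_0(n)=O_P(V^{-k_0})$, and $J_1(n)/J_0(n)\to\infty$ in probability. □

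## 6. CONCLUDING REMARKS

Under phase transition, the BIC and the Bayesian procedure need separate justifications. The BIC requires only a bound on the height of the likelihood, and the entropy inequality supplies one at almost every scale. The posterior also depends on the width of the likelihood, and a nearby phase can shrink that width by a power of the volume.

Three questions are not settled here. First, Example 4.1 has an infinite state space. This paper does not decide whether exceptional scales occur for stationary GRFs in the finite-state setting of Section 2. By Theorem 4.2(b), $H_n/\log n$ would have to oscillate for such a field.

Second, the threshold in Theorem 5.1 is sharp over all lattice dimensions taken together. For the conditional likelihood in a fixed dimension, the range $2(1-1/d)\le k_1/k_0<2$ is not covered. In the plane this is the whole range $k_0<k_1<2k_0$.

Third, (1.1) bounds the likelihood ratio but gives no limit law. Such a law would be needed to describe the overfitting of AIC at a critical point, as Woodroofe (1982) did for iid data.
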